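# The critical state dimension for noise-induced divergence on structurally balanced matrix-weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, a connected and structurally balanced signed network polarizes. This paper asks what becomes of the polarization under the compound measurement noises of Niu and Wu when no external signal is applied. The networks considered have two camps, are connected through definite edges, and are weight-balanced up to scalar vertex weights. The multiplicative noise is proportional to the relative state, and the gain tends to zero without being square integrable. For fixed topologies the outcome depends on the dimension $d$ of the agents' states. If $d\le2$, the states always converge in law to a polarized configuration whose amplitude forgets the initial data and has infinite mean. For every $d\ge3$, there is a four-agent undirected tree with definite weights whose state tends to infinity in probability. With switching topologies, two agents in dimension two can diverge. The main step shows that a driftless planar linear Itô equation with positive semidefinite coefficient matrices, whose sum is definite, has a negative top Lyapunov exponent.

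**Highlights** (under the assumptions above)

- One Lyapunov exponent governs the uncontrolled fixed network.
- For fixed topologies, divergence first becomes possible in dimension three.
- For switching topologies, it first becomes possible in dimension two.

## 1. Introduction

Antagonistic interactions lead structurally balanced networks to bipartite consensus [3], a behavior also studied for matrix weights [4]. Measurement noise is commonly attenuated by a decaying gain. For scalar weights, Li, Wu and Zhang [5] treated noise that depends on relative states, and Zong, Li and Zhang [6] combined it with additive noise. Hu et al. [7] studied signed networks with communication noises.

Niu and Wu [1] brought signs, matrix weights and both noises into one model. They added an external signal and proved mean square convergence to a prescribed state for gains with $c(t)\to0$ and $\int c=\infty$. They did not analyze the network without that signal.

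The uncontrolled network has an unusual feature. Its multiplicative noise depends on $x_j-x_i$ on every edge. This difference vanishes at consensus, but it does not vanish between two polarized camps. Each antagonistic edge therefore feeds noise, through its own weight matrix, into the direction that the dynamics does not damp. **Can this noise drive the camps infinitely far apart, even though the gain tends to zero?**

We reduce the question to the sign of a Lyapunov exponent. Destabilization by noise with general coefficient matrices is classical [8], but here the coefficients must be semidefinite. The closest results known to us concern isotropic potential Brownian flows, whose exponent has the sign of $d-4$ [9, 10]. Network weights need not be isotropic, and this changes the threshold. In the plane, the exponent has integral and hypergeometric representations [8, 11], but we know of no earlier determination of its sign over all semidefinite families.

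The contributions, under Assumptions 1 and 2 below, are as follows.

1. A negative exponent gives convergence in law to a heavy-tailed polarized state. A positive exponent, with irreducible coefficients, gives divergence in probability (Theorem 1).
2. For fixed topologies the exponent is always negative when $d\le2$ (Theorem 2), while divergence occurs for suitable weights in every dimension $d\ge3$ (Theorem 3).
3. In dimension two, switching between two topologies, each of which converges in law, can cause divergence (Theorem 4).

Section 2 gives the model and Section 3 reduces it. Section 4 proves the theorems, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

For a symmetric semidefinite matrix $A$, let $\operatorname{sgn}(A)\in\{1,0,-1\}$ be its sign and put $|A|=\operatorname{sgn}(A)A$. The all-ones vector is $\mathbf 1_d$. The letter $K$ denotes constants that may change from line to line.

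### 2.2. Graph theory

There are $N$ vertices. The edge $e=(i,j)$ carries information from $j$ to $i$ and has a nonzero symmetric weight $A_{ij}\in\mathbb R^{d\times d}$, which is positive or negative semidefinite. Missing edges have weight zero. An edge is *definite* if $|A_{ij}|\succ0$.

### 2.3. Model description

We study the uncontrolled model of [1], with the linear noise intensities used in the simulations there:

$$
dx_i=c(t)\sum_j|A_{ij}|\Big\{[\operatorname{sgn}(A_{ij})x_j-x_i]\,dt+\sigma_{ji}\mathbf 1_d\,dw_{1ji}+\gamma_{ji}(x_j-x_i)\,dw_{2ji}\Big\}. \tag{1}
$$

Here $\sigma_{ji},\gamma_{ji}>0$, and the $w_{1ji},w_{2ji}$ are independent scalar Brownian motions. Integrals are in the Itô sense, and $x(0)$ is deterministic.

## 3. Problem formulation

**Assumption 1.**

1. There are signs $s_i\in\{\pm1\}$, not all equal, with $\operatorname{sgn}(A_{ij})=s_is_j$ on every edge.
2. There are $p_i>0$ with $\sum_ip_i=1$ and $p_i\sum_j|A_{ij}|=\sum_jp_j|A_{ji}|$ for all $i$.
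3. The definite edges, with directions ignored, connect all vertices.

Item 2 is the absolute generalized balance of [2]. It holds for undirected networks, for weight-balanced networks, and for strongly connected digraphs with scalar weights.

**Assumption 2.** The gain is positive and continuous, $c(t)\to0$, and $\int_0^\infty c^2\,dt=\infty$.

**Definition 1.** The network *polarizes in law with amplitude $Z_\infty$* if $(s_ix_i(t))_i$ converges in law to $(Z_\infty,\dots,Z_\infty)$. It *diverges in probability* if $\mathbb P(\|x(t)\|\le R)\to0$ for every $R$.

Put $y_i=s_ix_i$, and give $(\mathbb R^d)^N$ the norm $\|y\|^2=\sum_ip_i\|y_i\|^2$. Define

$$
\iota v=(v,\dots,v),\qquad \pi y=\sum_ip_iy_i,\qquad y^\perp=y-\iota\pi y,\qquad (\hat Ly)_i=\sum_j|A_{ij}|(y_i-y_j).
$$

Then $\hat L\iota=0$, and item 2 gives $\pi\hat L=0$. Items 2 and 3 give, as in [2], some $\mu>0$ with

$$
\langle y,\hat Ly\rangle=\tfrac12\sum_{i,j}p_i(y_i-y_j)^\top|A_{ij}|(y_i-y_j)\ge\mu\|y^\perp\|^2. \tag{2}
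$$

From now on time is measured by the clock $u=\int_0^tc^2$. In this clock, $W_{1e}=s_i\int c\,dw_{1ji}$ and $W_{2e}=-\int c\,dw_{2ji}$ are independent standard Brownian motions. Equation (1) becomes

$$
dy=-c^{-1}\hat Ly\,du+\sum_e\hat b_e\,dW_{1e}+\sum_e\hat M_ey\,dW_{2e}, \tag{3}
$$

with constant coefficients $\hat b_e,\hat M_e$ satisfying

$$
b_e:=\pi\hat b_e=p_i\sigma_{ji}|A_{ij}|\mathbf 1_d,\qquad M_e:=\pi\hat M_e\iota=(1-s_is_j)\,p_i\gamma_{ji}|A_{ij}|.
$$

Thus $M_e\succeq0$, and $M_e=0$ on cooperative edges. Some definite edge joins the two camps, so $\sum_eM_e\succ0$ and some $b_e\ne0$. The *reduced equation* is

$$
dZ=\sum_eb_e\,dW_{1e}+\sum_eM_eZ\,dW_{2e}. \tag{4}
$$

Write the solutions of (3) and (4) as

$$
y(u)=\Psi_{u,a}y(a)+\psi_{u,a},\qquad Z(u)=\Phi_{u,a}Z(a)+\phi_{u,a}.
$$

The invertible matrices $\Psi,\Phi$ depend only on $W_2$. Given $W_2$, the vectors $\psi,\phi$ are centered Gaussian. For $u>a$ the conditional covariance of $\phi_{u,a}$ is nonzero.

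**Remark 1.** It matters that the noise depends on the physical difference $x_j-x_i$. With $\operatorname{sgn}(A_{ij})x_j-x_i$ in its place, every $M_e$ would vanish. Assumption 2 matters too. If $\int c^2<\infty$, then $\pi y$ is an $L^2$-bounded martingale, and its limit has mean $\pi y(0)$.

**Lemma 1.** Under Assumptions 1 and 2, for every fixed $U>0$,

$$
\mathbb E\|\Psi_{a+U,a}-\iota\Phi_{a+U,a}\pi\|^2+\mathbb E\|\psi_{a+U,a}-\iota\phi_{a+U,a}\|^2\to0\qquad(a\to\infty).
$$

*Proof.* Start (3) at time $a$ from $y_0$, and (4) from $\pi y_0$. Put $H=1+\|y_0\|^2$, and let $\epsilon$ be the supremum of $c$ after time $a$. Itô's formula, (2) and Gronwall's inequality give $\mathbb E\|y\|^2\le KH$ on $[a,a+U]$. Consequently

$$
\frac d{du}\mathbb E\|y^\perp\|^2\le-\frac{2\mu}\epsilon\mathbb E\|y^\perp\|^2+KH,\qquad
\mathbb E\|y^\perp(u)\|^2\le H\big(e^{-2\mu(u-a)/\epsilon}+K\epsilon\big).
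$$

The difference $\pi y-Z$ starts at zero and has differential $\sum_e[M_e(\pi y-Z)+\pi\hat M_ey^\perp]\,dW_{2e}$. Gronwall's inequality gives $\mathbb E\|\pi y-Z\|^2\le KH\epsilon$. Now let $y_0$ run through zero and a basis. ∎

**Lemma 2** ([13, 14]). Let $G_n$ be independent, identically distributed invertible matrices with $\mathbb E\log^+\|G_1^{\pm1}\|<\infty$. Then $n^{-1}\log\|G_n\cdots G_1\|$ converges almost surely and in mean to a constant, the top Lyapunov exponent. Suppose no proper nonzero subspace is invariant under almost all values of $G_1$. Then $n^{-1}\log\|G_n\cdots G_1v\|$ has the same almost sure limit for every $v\ne0$.

Let $\lambda$ be the top exponent of $G_n=\Phi_{n,n-1}$. For $Z=\Phi_{u,0}v\neq0$ and $\theta=Z/\|Z\|$, Itô's formula gives

$$
d\log\|Z\|=\tfrac12\sum_e\big[\|M_e\theta\|^2-2(\theta^\top M_e\theta)^2\big]du+\sum_e\theta^\top M_e\theta\,dW_{2e}. \tag{5}
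$$

The martingale term has bounded integrands, so it is $o(u)$ almost surely.

We also use Anderson's inequality [15]. If $X$ is centered Gaussian and $Y$ is independent of $X$, then $\mathbb P(\|X+Y\|\le R)\le\mathbb P(\|X\|\le R)$.

## 4. Main results

### 4.1. Fixed topology

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\lambda<0$, the network polarizes in law. The law of $Z_\infty$ is the unique invariant law of (4), so it depends on neither $x(0)$ nor $c$. It is symmetric and has a finite moment of some positive order, but $\mathbb E\|Z_\infty\|=\infty$.

(b) If $\|\Phi_{u,0}v\|\to\infty$ in probability for every $v\ne0$, the network diverges in probability. This happens, in particular, when $\lambda>0$ and the $M_e$ have no common proper nonzero invariant subspace.

*Proof.* (a) Choose an integer $U$ with $\mathbb E\log\|\Phi_{U,0}\|<0$, and then $q\in(0,1)$ with $\mathbb E\|\Phi_{U,0}\|^q<1$. Independence and subadditivity of $\|\cdot\|^q$ give

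$$
\mathbb E\|\Phi_{u,0}\|^q\to0,\qquad \sup_u\mathbb E\|\phi_{u,0}\|^q<\infty.
$$

Extend the Brownian motions to negative times. For $a'>a$ we have $\phi_{0,-a'}-\phi_{0,-a}=\Phi_{0,-a}\phi_{-a,-a'}$. Hence $\phi_{0,-a}$ converges in $L^q$ to some $Z_\infty$. Every solution of (4) converges in law to $Z_\infty$, whose law is therefore the unique invariant law. It is symmetric because $\phi$ is odd in $W_1$.

Start (4) from $\pi y(0)$ and put $Y=y-\iota Z$. On the interval $[a,a+U]$,

$$
Y(a+U)=\Psi Y(a)+(\Psi-\iota\Phi\pi)\iota Z(a)+(\psi-\iota\phi).
$$

Since $\|\iota\Phi\pi\|=\|\Phi\|$, Lemma 1 gives a constant $\rho<1$ with

$$
\mathbb E\|Y(a+U)\|^q\le\rho\,\mathbb E\|Y(a)\|^q+o(1)\qquad(a\to\infty). \tag{6}
$$

Thus $Y\to0$ in probability, and the network polarizes in law.

Suppose $\mathbb E\|Z_\infty\|<\infty$. The stationary solution of (4) is then a martingale. Jensen's inequality for the strictly convex function $(1+\|z\|^2)^{1/2}$ forces $Z(1)=Z(0)$ almost surely. This contradicts the nonzero conditional covariance of $\phi_{1,0}$.

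(b) Fix $U$ and put $a=u-U-1$. Then

$$
y(u)=\Psi_{u,a+1}\psi_{a+1,a}+\big[\Psi_{u,a}y(a)+\psi_{u,a+1}\big].
$$

Given $W_2$, the first term is centered Gaussian and independent of the bracket. Anderson's inequality and Lemma 1 yield

$$
\limsup_{u\to\infty}\mathbb P(\|y(u)\|\le R)\le\mathbb P(\|\Phi_{U+1,1}\phi_{1,0}\|\le R).
$$

The vector $\phi_{1,0}$ is almost surely nonzero and is independent of $\Phi_{U+1,1}$. So the right side tends to zero as $U\to\infty$.

For the last assertion, Girsanov's theorem gives $\mathbb E[\Phi_{1,0}e^{hW_{2e}(1)-h^2/2}]=e^{hM_e}$ for all real $h$. A subspace invariant under almost all $\Phi_{1,0}$ is therefore invariant under each $M_e$. Lemma 2 gives growth at integer times. Tightness of $\|\Phi_{u,\lfloor u\rfloor}^{-1}\|$ extends it to all times. ∎

The drift in (5) can be positive in some directions even when $d=2$. The next theorem shows that in the plane its long-run average is always negative.

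**Theorem 2.** Under Assumption 1, $\lambda<0$ in each of the following cases:

(a) the antagonistic weights commute;

(b) the antagonistic weights are definite, with condition numbers less than $3+2\sqrt2$;

(c) $d\le2$.

In each case, under Assumption 2, the network polarizes in law.

*Proof.* (a) In a common eigenbasis the coordinates are geometric Brownian motions. Hence $\lambda=-\frac12\lambda_{\min}(\sum_eM_e^2)<0$.

(b) If $M\succ0$ has condition number $\kappa$, the Kantorovich inequality gives

$$
(\theta^\top M\theta)^2\ge\frac{4\kappa}{(1+\kappa)^2}\|M\theta\|^2
$$

for unit $\theta$. The factor exceeds $1/2$ when $\kappa<3+2\sqrt2$. So the drift in (5) is uniformly negative.

(c) By (a), we may assume that $d=2$ and that the $M_e$ do not all commute.

*Step 1: coordinates.* Write

$$
M_e=\begin{pmatrix}m_e+k_e&l_e\\ l_e&m_e-k_e\end{pmatrix}.
$$

Rotating the plane rotates all pairs $(k_e,l_e)$ by twice the angle, so we may assume $\sum k_el_e=0$. Put

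$$
\alpha=\sum k_e^2,\quad \beta=\sum l_e^2,\quad \Sigma=\alpha+\beta,\quad \Delta=\alpha-\beta,\quad m=\sum m_e^2 .
$$

Noncommutativity gives $\alpha,\beta>0$. Define a complex number and its squared modulus by

$$
n=n_1+\mathrm i n_2=-\frac{\sum m_ek_e}{\sqrt\alpha}-\mathrm i\,\frac{\sum m_el_e}{\sqrt\beta},\qquad R=|n|^2 .
$$

Bessel's inequality gives $m\ge R$, and $\det M_e\ge0$ gives $m\ge\Sigma$. Thus

$$
m\ge\max(R,\Sigma). \tag{7}
$$

*Step 2: the angular diffusion.* Let $\vartheta$ be twice the polar angle of $Z=\Phi_{u,0}v$. Put $C=\cos\vartheta$, $S=\sin\vartheta$ and

$$
D=\beta C^2+\alpha S^2,\qquad B=\sqrt\beta\,n_2C-\sqrt\alpha\,n_1S .
$$

Primes denote derivatives in $\vartheta$, so $D'=2\Delta CS$. Identifying $\mathbb R^2$ with $\mathbb C$, we have

$$
d\log Z=\sum_e\zeta_e\,dW_{2e}-\tfrac12\sum_e\zeta_e^2\,du,\qquad \zeta_e=m_e+k_eC+l_eS+\mathrm i(l_eC-k_eS).
$$

Therefore $\log\|Z\|$ has drift $D-B'-\frac12(m+\Sigma)$, and $\vartheta$ has generator $2D\partial^2+(2B+D')\partial$.

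The function $B/D$ changes sign under $\vartheta\mapsto\vartheta+\pi$, so its primitive is periodic. The diffusion is elliptic, and its stationary density is proportional to $D^{-1/2}\exp\int B/D$. Let $\langle\cdot\rangle$ denote the stationary average. Integration by parts gives

$$
\Big\langle f'+f\,\frac{B-D'/2}{D}\Big\rangle=0\qquad\text{for smooth periodic }f. \tag{8}
$$

The ergodic theorem, applied from both basis vectors, gives $\lambda=\langle D-B'\rangle-\frac12(m+\Sigma)$. Take $f=B+D'/2$ in (8), and use $D(D+D''/2)-D'^2/4=\alpha\beta$. The result is

$$
\lambda=\Big\langle\frac{B^2+\alpha\beta}{D}\Big\rangle-\frac{m+\Sigma}2. \tag{9}
$$

(This is a Fisher information formula for the exponent; compare [12].) Taking $f=1,S,C$ in (8) gives

$$
\Big\langle\frac{B-\Delta CS}D\Big\rangle=\Big\langle\frac{\beta C+BS}D\Big\rangle=\Big\langle\frac{\alpha S-BC}D\Big\rangle=0. \tag{10}
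$$

*Step 3: one complex unknown.* Define

$$
\omega=\frac{\sqrt\beta\,C+\mathrm i\sqrt\alpha\,S}{\sqrt D},\qquad h=\sqrt{\frac{\alpha\beta}D},\qquad g=\frac B{\sqrt D},\qquad T=\langle\omega^2\rangle .
$$

Then

$$
|\omega|=1,\qquad g=\operatorname{Im}(n\bar\omega),\qquad h^2=\tfrac12(\Sigma+\Delta\operatorname{Re}\omega^2).
$$

Also $\tau:=|T|<1$, because the stationary density is positive.

The last two identities in (10) say that $\langle(h-\mathrm ig)\omega\rangle=0$, that is,

$$
\langle h\omega\rangle=\tfrac12(n-\bar nT). \tag{11}
$$

The first identity in (10) says that $\langle gh\rangle=\frac12\Delta\operatorname{Im}T$. By (11), $\langle gh\rangle=\frac12\operatorname{Im}(\bar n^2T)$ as well. Hence

$$
\Xi:=(\Delta-\bar n^2)T\quad\text{is real.}
$$

Since $\langle g^2\rangle=\frac12(R-\operatorname{Re}(\bar n^2T))$, formula (9) becomes

$$
2\lambda=R+\Xi-m. \tag{12}
$$

*Step 4: a positive square.* For any $\xi\in\mathbb C$, the function $h-\operatorname{Re}(\bar\xi\omega)$ is not identically zero, since $h>0$ and the second term vanishes somewhere. Expanding with (11),

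$$
0<2\big\langle(h-\operatorname{Re}(\bar\xi\omega))^2\big\rangle=\Sigma-R+\Xi+|\xi-n|^2+\operatorname{Re}\big[(\bar\xi+\bar n)^2T\big].
$$

Write $T=\tau e^{2\mathrm i\varphi}$ and $n=e^{\mathrm i\varphi}(\nu_1+\mathrm i\nu_2)$, and choose

$$
\xi=e^{\mathrm i\varphi}\Big(\frac{1-\tau}{1+\tau}\nu_1+\mathrm i\,\frac{1+\tau}{1-\tau}\nu_2\Big).
$$

The last two terms then sum to $4\tau\nu_1^2/(1+\tau)-4\tau\nu_2^2/(1-\tau)$. Therefore

$$
\Sigma-R+\Xi+\frac4{1-\tau^2}\big[\operatorname{Re}(\bar n^2T)-\tau^2R\big]>0. \tag{13}
$$

*Step 5: the sign.* Suppose $\lambda\ge0$. By (7) and (12), $\Xi\ge\max(0,\Sigma-R)$.

If $\Xi=0$, then $R\ge\Sigma>|\Delta|$. Hence $\Delta\ne\bar n^2$, and so $T=0$. Now (13) reads $\Sigma>R$, a contradiction.

If $\Xi>0$, take squared moduli in $\Delta T=\Xi+\bar n^2T$ and use $|\Delta|\le\Sigma\le R+\Xi$:

$$
\Xi^2+2\Xi\operatorname{Re}(\bar n^2T)+R^2\tau^2\le(R+\Xi)^2\tau^2 .
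$$

Thus $\operatorname{Re}(\bar n^2T)-\tau^2R\le-\frac12\Xi(1-\tau^2)$. Then (13) gives $\Sigma-R-\Xi>0$, again a contradiction. ∎

**Theorem 3.** Let $d\ge3$ and $N\ge4$, with arbitrary positive noise intensities. There is an undirected tree with definite weights, satisfying Assumption 1, that diverges in probability for every initial state and every gain satisfying Assumption 2.

*Proof.* First let $d=3$. Take unit vectors $v_2,v_3,v_4\in\mathbb R^2$ at mutual angles of $120^\circ$, and put

$$
H_k=\begin{pmatrix}1&\frac1{10}v_k^\top\\[2pt] \frac1{10}v_k&\frac1{80}I_2\end{pmatrix},\qquad
A_{1k}=A_{k1}=-\frac{H_k}{\sqrt{\gamma_{1k}^2+\gamma_{k1}^2}}\qquad(k=2,3,4).
$$

Each $H_k$ is positive definite because $1/100<1/80$. Join any further agents to agent 1 with weight $I_3$, and take $p_i=1/N$. The generator of $\Phi_{u,0}v$ is a positive multiple of

$$
\mathcal Lf(z)=\tfrac16\sum_k(H_kz)^\top\nabla^2f(z)\,H_kz .
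$$

Write $z=(z_1,w)\in\mathbb R\times\mathbb R^2$, and set

$$
t=\frac{z_1^2}{\|w\|^2},\qquad b=\frac1{200},\qquad \eta=\frac1{80}=\frac{5b}2,\qquad V_\kappa=\tfrac12\log(\kappa z_1^2+\|w\|^2).
$$

Using $\sum v_k=0$ and $\sum v_kv_k^\top=\frac32I_2$, we obtain

$$
2\mathcal LV_\kappa=\frac{\kappa t+\eta^2+b\kappa+2bt}{1+\kappa t}-\frac{2(\kappa t+\eta)^2+2b(1+\kappa)^2t}{(1+\kappa t)^2},
$$

that is,

$$
2\mathcal LV_\kappa=\frac{(2b\kappa-\kappa^2)t^2+\kappa(1+\eta^2-4\eta-4b-b\kappa)t+b\kappa-\eta^2}{(1+\kappa t)^2}.
$$

For $\kappa=b$ and $\kappa=1$ this gives

$$
2\mathcal LV_b\ge\frac{0.93\,bt}{1+bt}-\frac{21}4b^2,\qquad
2\mathcal LV_1\ge\frac{31}{32}b+\frac{t(0.915-t)}{(1+t)^2}.
$$

Put $V=V_b+6bV_1$. Then

$$
2\mathcal LV\ge\frac9{16}b^2+bt\,\frac{0.93(1+t)^2-6(t-0.915)(1+bt)}{(1+bt)(1+t)^2}.
$$

For $t\ge0$ the last numerator is at least $0.9t^2-4.2t+6.4$, which has negative discriminant. Hence $\mathcal LV\ge b^2/4$, including at $w=0$ by continuity.

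Now $V=(1+6b)\log\|z\|+O(1)$, and the martingale part of $V(\Phi_{u,0}v)$ has bounded integrands. Therefore $\liminf u^{-1}\log\|\Phi_{u,0}v\|>0$ almost surely for each $v\ne0$. Theorem 1(b) applies.

For $d>3$, append to every weight an identity block of the same sign. The first three coordinates still form the network just treated. ∎

**Remark 2.** In this network $\mathbb Ex(t)$ solves the noise-free equation and converges to a bipartite consensus. For $N=4$, adding the external signal of [1, Theorem 1] gives mean square consensus with the same gains. Without that signal, the states leave every bounded set with probability tending to one.

### 4.2. Time-varying topology

**Theorem 4.** Let $N=d=2$, with arbitrary positive noise intensities. There are matrices $P_1,P_2\succ0$ with the following property. For every gain satisfying Assumption 2, some deterministic switching of $A_{12}(t)=A_{21}(t)$ between $-P_1$ and $-P_2$, with dwell times tending to infinity, makes (1) diverge in probability.

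*Proof.* With two agents, $z=(x_1-x_2)/2$ solves the reduced equation exactly. Its two multiplicative noises combine into one, with coefficient

$$
M=(\gamma_{12}^2+\gamma_{21}^2)^{1/2}|A_{12}|.
$$

*Step 1: the switching cycle.* For small $\epsilon>0$, put $T=8\log(1/\epsilon)$ and $v=(v_1,\epsilon)^\top$, where $v_1=\sqrt{1-\epsilon^2}$. Alternate between

- $M=\operatorname{diag}(1,0)+\epsilon^2I$, for $u$-time $T$, and
- $M=vv^\top+\epsilon^2I$, for $u$-time $1$.

Since $c\to0$, the dwell times in the original clock tend to infinity. The matrices $G_n$ of successive cycles are independent copies of

$$
G=\chi\,(I+\eta vv^\top)\operatorname{diag}(X,1).
$$

Here $\log X$ and $\log(1+\eta)$ are independent Gaussians, with variances $T$ and $1$ and means $-(\frac12+\epsilon^2)T$ and $-(\frac12+\epsilon^2)$. The scalar $\chi$ is lognormal, with $\mathbb E\log\chi=-\epsilon^4(T+1)/2$.

Write $G_n\cdots G_1(0,1)^\top=w_n(r_n,1)^\top$, and put $\zeta=v_1\eta/(1+\epsilon^2\eta)$. Direct multiplication gives

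$$
\frac{w_n}{w_{n-1}}=\chi_n(1+\epsilon^2\eta_n)(1+\epsilon\zeta_nr_{n-1}X_n), \tag{14}
$$

$$
r_n-\epsilon\zeta_n=\frac{(1+\eta_n)\,r_{n-1}X_n}{(1+\epsilon^2\eta_n)^2(1+\epsilon\zeta_nr_{n-1}X_n)}. \tag{15}
$$

All constants below are uniform in $n$ and in small $\epsilon$.

*Step 2: the effect of earlier cycles.* The densities of $\zeta$ and $\eta$ satisfy $|\zeta|f_\zeta(\zeta)=|\eta|(1+\epsilon^2\eta)f_\eta(\eta)\le K$. Hence $\mathbb P(|1+s\zeta|\le\delta)\le K\delta$ for all real $s$ and $\delta\le1/2$. All moments of $\eta$ are bounded, so Hölder's inequality gives

$$
\sup_s\mathbb E\big[(1+|\eta|)^q|1+s\zeta|^{-q}\big]\le K_q\qquad(0<q<1). \tag{16}
$$

Put $F(s)=\mathbb E\log|1+s\zeta|$. From (16) and $\log(1+x)\le x^q/q$ we get

$$
|F(s)-F(s')|\le K_q|s-s'|^q\qquad(0<q<1). \tag{17}
$$

Set $a=3/4$. Then $\mathbb EX^a\le e^{-3T/32}=\epsilon^{3/4}$. By (15) and (16),

$$
\mathbb E|r_n-\epsilon\zeta_n|^a\le K\epsilon^{3/4}\,\mathbb E|r_{n-1}|^a.
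$$

Induction from $r_0=0$ gives $\mathbb E|r_n|^a\le K\epsilon^{3/4}$ and $\mathbb E|r_n-\epsilon\zeta_n|^a\le K\epsilon^{3/2}$.

Since $\mathbb E\eta=e^{-\epsilon^2}-1$, we also have $\mathbb E\log(1+\epsilon^2\eta)=O(\epsilon^4)$. Thus (14) and (17) give, for $n\ge2$,

$$
\mathbb E\log|w_n/w_{n-1}|=\mathbb EF(\epsilon^2\zeta X)+O(\epsilon^3), \tag{18}
$$

with $\zeta$ and $X$ independent.

*Step 3: the main term.* The Gaussian variable $\ell=\log(\epsilon^2X)$ has variance $T$ and mean $-(a+\epsilon^2)T$. Its density is

$$
(1+o(1))\,\frac{\epsilon^{9/4}}{\sqrt{2\pi T}}\;e^{-(a+\epsilon^2)\ell-\ell^2/(2T)},
$$

where the $o(1)$ does not depend on $\ell$. By (17), $|\mathbb EF(\zeta e^\ell)|\le K\min(e^{7\ell/8},e^{\ell/2})$ for each fixed $\ell$.

As $\epsilon\to0$, $\zeta$ converges to $\eta_0=e^{\mathcal N-1/2}-1$, where $\mathcal N$ is standard normal. The logarithms are uniformly integrable by (16). Dominated convergence therefore gives

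$$
\mathbb EF(\epsilon^2\zeta X)=\frac{\epsilon^{9/4}}{\sqrt{2\pi T}}\,(J+o(1)),\qquad
J=\int_0^\infty\mathbb E\log|1+s\eta_0\eta_0'|\,\frac{ds}{s^{1+a}},
$$

with $\eta_0'$ an independent copy of $\eta_0$. We use the classical integrals

$$
\int_0^\infty\log(1+s)\frac{ds}{s^{1+a}}=\frac{\pi}{a\sin\pi a},\qquad
\int_0^\infty\log|1-s|\frac{ds}{s^{1+a}}=\frac{\pi\cos\pi a}{a\sin\pi a}.
$$

With $\alpha_\pm=\mathbb E\max(\pm\eta_0,0)^a$, they give

$$
J=\frac{\pi}{a\sin\pi a}\big(\alpha_+^2+\alpha_-^2+2\alpha_+\alpha_-\cos\pi a\big)>0 .
$$

Fix $\epsilon$ so small that (18) is bounded below by a positive constant. Since $|w_n|\le\|G_n\cdots G_1\|$, the top exponent of the $G_n$ is positive.

*Step 4: divergence.* Up to scalars, the support of $G$ contains $\operatorname{diag}(2,1)$ and $I+vv^\top$, which have no common invariant line. By Lemma 2, every fixed nonzero vector grows exponentially under the cycle products.

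Let $u_n=n(T+1)$. For $u_n\le u<u_{n+1}$ and $n\ge2$, Anderson's inequality, applied given $W_2$, yields

$$
\mathbb P(\|z(u)\|\le R)\le\mathbb P\big(\|\Phi_{u,u_n}G_n\cdots G_2\,\phi_{u_1,0}\|\le R\big).
$$

The vector $\phi_{u_1,0}$ is almost surely nonzero and independent of the later factors. The norms $\|\Phi_{u,u_n}^{-1}\|$ are tight. So the right side tends to zero. ∎

**Remark 3.** Switching cannot do this when $d=1$. Suppose the weights are bounded, the $s_i$ and $p_i$ are constant, and (2) holds with a uniform $\mu$. Lemma 1 is then unchanged. Applying (2) to $y=(s_i)_i$ bounds $\sum_eM_e^2$ from below. Hence

$$
\mathbb E\,\Phi_{a+1,a}^{1/2}=\exp\Big(-\tfrac18\int_a^{a+1}\sum_eM_e^2\,du\Big)
$$

is uniformly less than one. The argument for (6) gives $\sup_t\mathbb E\|x(t)\|^{1/2}<\infty$.

## 5. Examples

### 5.1. Scalar weights

Let $|A_{ij}|=a_{ij}I_d$, and put

$$
\kappa_1=\sum_{i,j}p_i^2\sigma_{ji}^2a_{ij}^2,\qquad \kappa_2=4\sum_{s_i\ne s_j}p_i^2\gamma_{ji}^2a_{ij}^2 .
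$$

On the invariant line $Z=\zeta\mathbf 1_d$, equation (4) is a driftless diffusion with variance $\kappa_1+\kappa_2\zeta^2$. Its invariant density is proportional to $(\kappa_1+\kappa_2\zeta^2)^{-1}$, a classical fact related to Bougerol's identity [17]. By Theorems 1 and 2,

$$
Z_\infty=\sqrt{\kappa_1/\kappa_2}\;\mathsf C\,\mathbf 1_d,\qquad \mathsf C\text{ standard Cauchy}.
$$

For two agents joined by an undirected negative edge, the intensities $\sigma_{ji}=0.4$ and $\gamma_{ji}=0.3$ of [1] give the scale $2/3$. Such heavy tails are typical of random affine recursions [16].

### 5.2. Isotropic weights

Fix $M\succ0$. By Carathéodory's theorem, the average of $M\otimes M$ over all orthogonal conjugates of $M$ is a finite convex combination of such tensors. It is therefore realized, up to a positive factor, by an antagonistic star with suitably scaled weights. The drift in (5) is then a constant with the sign of

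$$
(d-2)\operatorname{tr}M^2-2(\operatorname{tr}M)^2 .
$$

In the rank-one limit this is $d-4$, in agreement with [9, 10]. So isotropic weights cannot produce the example of Theorem 3 in dimension three.

Next let a fraction tending to $1/(1+\kappa)$ of the eigenvalues of $M$ equal $\kappa$, and let the others equal $1$. The expression above, divided by $d^2$, tends to $\kappa-8\kappa^2/(1+\kappa)^2$ as $d\to\infty$. This limit is positive for $\kappa>3+2\sqrt2$. By Theorem 1(b), no larger dimension-free constant is possible in Theorem 2(b).

## 6. Conclusions

Under Assumptions 1 and 2, the smallest state dimension in which the noises of (1) can make a fixed network diverge is three. In lower dimensions every such network polarizes in law, with an amplitude of infinite mean. Switching lowers the threshold to two.

Divergence is proved in probability. This implies almost sure unboundedness, but almost sure convergence to infinity is not claimed. The case $\lambda=0$, general reducible families with $\lambda>0$, nonlinear noise intensities, and digraphs violating item 2 of Assumption 1 are not classified here.
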